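# Relative Boundary of the Values of Differences of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that, for any two maximal monotone operators $A_1,A_2$ on $\mathbb R^n$, the union of the relative boundaries of the sets $A_1x-A_2x$ is Lebesgue null. This follows from a Fubini-type inequality for these overlapping sets. We apply it to inequality constrained programs whose data are differences of finite convex functions: for almost every linear perturbation of the objective and right-hand side, all Karush–Kuhn–Tucker pairs are isolated and strictly complementary. In infinite-dimensional separable Hilbert spaces the null-set statement fails, for a single subdifferential and all nondegenerate Gaussian measures at once. A Baire category version holds there on the graph of every maximal monotone operator.

**Keywords** Maximal monotone operators · D.c. functions · Relative boundary · Strict complementarity

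**Mathematics Subject Classification** 47H05 · 49J52 · 90C26 · 90C31

## 1 Introduction

For a maximal monotone operator $A$ on a Hilbert space, Hantoute and Nguyen [10] proved that

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to x,\ y\neq x}Ay,$$

and they described each face of $Ax$ by a similar directional limit. Their motivation was the stability of optimization problems, which depends on the position of the right-hand side $v$ of the inclusion $v\in Ax$ inside the value $Ax$. When $Ax$ has empty interior, its boundary is the whole value. The relevant object is then the relative boundary $\operatorname{rbd}(Ax)$, the union of the proper exposed faces. A solution $x$ is called *nondegenerate* if $v\notin\operatorname{rbd}(Ax)$. In constrained optimization this is the strict complementarity condition.

We ask for which operators almost every $v$ avoids all the relative boundaries simultaneously. Convexity of the values is not enough, since there is a compact family of disjoint segments in $\mathbb R^3$ whose endpoints have positive measure [14]. For convex functions $\varphi$ on $\mathbb R^n$, Drusvyatskiy and Lewis [7] showed that

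$$\bigcup_{x\in\mathbb R^n}\operatorname{rbd}(\partial\varphi(x))\quad\text{is Lebesgue null}. \tag{1.1}$$

Following an idea of [16], they used Larman's solution [13] of a conjecture of Klee and Martin [12]; see also the disintegration theorem of Caravenna and Daneri [4]. They extended (1.1) to lower-$C^2$ functions and conjectured it for maximal monotone operators [7, Conjecture 4.1]. Other results on generic nondegeneracy in nonconvex problems assume smooth data [19] or semi-algebraic data [6].

Our main result requires neither monotonicity of the inclusion, nor smoothness, nor semi-algebraicity. We prove in Theorem 3.3 that, for arbitrary maximal monotone operators $A_1,A_2$ on $\mathbb R^n$,

$$\bigcup_{x\in\mathbb R^n}\operatorname{rbd}(A_1x-A_2x)\quad\text{is Lebesgue null}. \tag{1.2}$$

The same holds for every mapping contained in $A_1-A_2$ that has a Borel graph and closed convex values. The case $A_2=0$ is the statement conjectured in [7]. The case where $A_2$ is a multiple of the identity reduces to it through Minty's parametrization, which is how lower-$C^2$ functions are treated in [7]. That reduction is not available for a general difference, whose graph need not be a manifold.

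Relation (1.2) comes from a quantitative statement for operators with bounded ranges, Theorem 3.1. Suppose that a Borel set occupies at most a fraction $\theta$ of each value $A_1x-A_2x$, measured in the dimension of that value, with $x$ in a fixed ball. Then the union of these portions has volume $O(\theta)$, even when counted with multiplicity.

The main application concerns d.c. functions, that is, differences of finite convex functions. Consider

$$P(v,b):\quad\begin{cases}\text{minimize } f_0(x)-\langle v,x\rangle\\ \text{subject to } f_i(x)\le b_i,\quad i=1,\dots,l,\end{cases}$$

with arbitrary d.c. functions $f_i$ on $\mathbb R^n$. Theorem 4.2 shows that, for almost every $(v,b)$, all Karush–Kuhn–Tucker pairs are isolated and strictly complementary. We make no claim about second-order conditions.

The proof of Theorem 3.1 is a covering argument in the spirit of the cap coverings of Ewald, Larman and Rogers [8]. Such coverings were used by Fu, Pokorný and Rataj [9] to bound the Minkowski content of the graph of the Clarke subdifferential of a d.c. function. Their bound already gives the generic local finiteness of Clarke critical points, but not their nondegeneracy. A monotone operator has no epigraph from which to cut caps, so we use finite subsets of the graph, controlled by a bilinear identity (Lemma 3.2). We also borrow two known devices: polynomial interpolation of determinants, used for d.c. functions in [17], and the selection of doubling scales, as in [20].

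Finally, we return to the Hilbert setting of [10]. Using the face formula of that paper, we show that nondegenerate pairs are residual in the graph of every maximal monotone operator on a separable Hilbert space. In contrast, (1.1) fails for Gaussian measures as soon as the dimension is infinite.

Section 2 collects the preliminary material. Section 3 proves the Fubini-type inequality and (1.2). Section 4 treats d.c. functions and programs, and Sect. 5 treats infinite-dimensional spaces.

## 2 Notations and Preliminary Results

Let $H$ be a real Hilbert space; in Sects. 3 and 4, $H=\mathbb R^n$. We write $\mathrm B_\rho$ for the closed ball of radius $\rho$ centered at $0$, and $I$ for the identity. The symbols $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{ri}$ and $\mathrm N_S$ denote the convex hull, the affine hull, the relative interior and the normal cone to $S$.

For a convex set $S\subset H$, we let $\operatorname{rbd}(S)$ be the set of points of $S$ at which some continuous linear functional, nonconstant on $S$, attains its maximum over $S$. In $\mathbb R^n$ we have $\operatorname{rbd}(S)=S\setminus\operatorname{ri}(S)$ [18, Corollary 11.6.2]. In general, $S\setminus\operatorname{rbd}(S)$ is the quasi-relative interior of [2].

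We denote by $|S|$ the Lebesgue outer measure of $S$, by $\#S$ its cardinality, and by $\mathcal H^k$ the $k$-dimensional Hausdorff measure. In particular, $\mathcal H^0$ is the counting measure. For $G\subset H\times H$ we put $G_x:=\{v:(x,v)\in G\}$, and $\operatorname{dom}G$, $\operatorname{ran}G$ are the two projections of $G$. The graph of a mapping $T$ is $\operatorname{Gr}T$. The letter $C$ stands for positive constants that depend only on $n$ and may change from line to line.

Every monotone operator has a maximal monotone extension. We use the following standard properties of a maximal monotone operator $A$; see [1,3].

- Its values are closed and convex, and its graph is sequentially closed for the norm$\times$weak topology.
- For $\alpha>0$, the mapping $(\alpha I+A)^{-1}$ is everywhere defined, single-valued and $\alpha^{-1}$-Lipschitz. Hence $(x,v)\mapsto x+v$ is a homeomorphism from $\operatorname{Gr}A$ onto $H$ (Minty).
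- The sum of $A$ and another maximal monotone operator is maximal monotone if the domain of one meets the interior of the domain of the other (Rockafellar).
- If $H=\mathbb R^n$ and the range of $A$ is bounded, then $A$ is upper semicontinuous with nonempty compact values.

Consequently, for all large $R$ the *truncation* $A^R:=(A^{-1}+\mathrm N_{\mathrm B_R})^{-1}$ is maximal monotone and satisfies

$$Ax\cap \mathrm B_R\subset A^Rx\subset \mathrm B_R\quad\text{for all }x. \tag{2.1}$$

We also need two facts about a Borel subset $G$ of a product of Euclidean spaces. First, if all sections $G_x$ are $\sigma$-compact, then $\operatorname{dom}G$ is Borel (Arsenin–Kunugui, [11, Theorem 18.18]). Second, $\operatorname{ran}G$ is Lebesgue measurable and, by Choquet's capacitability theorem [11, Sect. 30],

$$|\operatorname{ran}G|=\sup\{|\operatorname{ran}K|: K\subset G\text{ compact}\}. \tag{2.2}$$

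**Lemma 2.1** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have a Borel graph and convex $\sigma$-compact values. Then the function $x\mapsto\dim Tx$ and the set $\{(x,v):v\in\operatorname{ri}(Tx)\}$ are Borel.*

*Proof* We have $\dim Tx\ge j$ if and only if $Tx$ contains $j+1$ affinely independent points. When $\dim Tx=j$, we have $v\in\operatorname{ri}(Tx)$ if and only if $v$ is a convex combination of $j+1$ such points with positive coefficients. Both conditions describe projections of Borel sets with $\sigma$-compact sections. □

The lemma applies to a difference of maximal monotone operators, because its graph is $\sigma$-compact.

**Lemma 2.2** *Let $Y\subset\mathbb R^k$ be nonempty and bounded, and let $s$ be the supremum of the volumes of the simplices with $k+1$ vertices in $Y$. Then $|\overline{\operatorname{co}}\,Y|\le 2^kk!\,s$.*

*Proof* We may assume that $Y$ is compact and $s>0$. Let $y_0,\dots,y_k\in Y$ span a simplex of volume $s$. By Cramer's rule, $Y\subset y_0+\sum_{j=1}^k[-1,1](y_j-y_0)$. This parallelotope has volume $2^kk!\,s$. □

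## 3 Relative Boundary of Differences of Maximal Monotone Operators

In this section $A_1,A_2$ are maximal monotone operators on $\mathbb R^n$, and

$$Dx:=A_1x-A_2x,\qquad k(x):=\dim Dx.$$

Until the end of the proof of Theorem 3.1, we assume that the ranges of $A_1$ and $A_2$ lie in $\mathrm B_R$.

Consider the joint graph and the linear maps

$$Z:=\{z=(x,p,q):p\in A_1x,\ q\in A_2x\},\qquad \pi_tz:=(1+t)x+p+tq\quad(t\in\mathbb R).$$

We are interested in $\pi_{-1}z=p-q$. We shall compare it with $\pi_t$ for the $n+1$ parameters $t$ in $\mathcal T:=\{1+j/n:j=0,\dots,n\}$.

For $t\in\mathcal T$, the operator $S_t:=(1+t)I+A_1+tA_2$ has an everywhere defined, $\frac12$-Lipschitz inverse $J_t$. Therefore

$$\nu(E):=\sum_{t\in\mathcal T}|J_t^{-1}(E)|$$

is a Borel measure that is finite on bounded sets. Since $S_t(\mathrm B_R)\subset \mathrm B_{6R}$, we have $\nu(\mathrm B_R)\le CR^n$.

For $z,z'\in Z$ with first components $x,x'$, put

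$$c_t(z,z'):=\langle x-x',\pi_tz-\pi_tz'\rangle,\qquad c:=c_1.$$

The monotonicity of $A_1$ and $A_2$ gives

$$2\|x-x'\|^2\le c(z,z')\le c_t(z,z')\le2c(z,z')\quad\text{for all }t\in\mathcal T. \tag{3.1}$$

**Definition 3.1** For a nonempty bounded set $Q\subset Z$, we define

$$e(Q):=\sup_{z,z'\in Q}c(z,z'),\qquad V_t(Q):=\sup_{z_0,\dots,z_n\in Q}|\operatorname{co}\{\pi_tz_0,\dots,\pi_tz_n\}|,\qquad V(Q):=\max_{t\in\mathcal T}V_t(Q).$$

A *cluster* is a nonempty subset of $Z$ with at most $m:=2n+3$ points. The *$t$-core* of a cluster $Q$ is

$$K_t(Q):=\Big\{\sum_{z\in Q}\mu(z)\pi_tz:\ \sum_{z\in Q}\mu(z)=1,\ \ \mu(z)\ge\frac1{2m}\text{ for all }z\in Q\Big\}.$$

The core is a homothetic copy of $\operatorname{co}\pi_t(Q)$ with ratio at least $\frac12$. Thus

$$K_t(Q)\subset\operatorname{co}\pi_t(Q),\qquad |K_t(Q)|\ge2^{-n}V_t(Q). \tag{3.2}$$

We need three lemmas. The first one passes from sums to the difference.

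**Lemma 3.1** *For every nonempty bounded $Q\subset Z$ we have $|\overline{\operatorname{co}}\,\pi_{-1}(Q)|\le CV(Q)$.*

*Proof* For $z_0,\dots,z_n\in Q$, the function

$$t\mapsto\det(\pi_tz_1-\pi_tz_0,\dots,\pi_tz_n-\pi_tz_0)$$

is a polynomial of degree at most $n$. Lagrange interpolation at the points of $\mathcal T$ gives $V_{-1}(Q)\le CV(Q)$. We conclude by Lemma 2.2. □

The function $c$ satisfies no triangle inequality, even up to a constant. The next lemma is a substitute. We put $M:=32m^3$.

**Lemma 3.2** *Let $t\in\mathcal T$, and let $Q_0,Q,Q'$ be clusters with $e(Q_0),e(Q),e(Q')\le d$. If both $K_t(Q)$ and $K_t(Q')$ meet $K_t(Q_0)$, then*

$$c(z,z')\le Md\quad\text{for all }z\in Q,\ z'\in Q'.$$

*Proof* For finitely supported signed measures $\sigma,\sigma'$ on $Z$, put $[\sigma,\sigma']:=\iint c_t\,d\sigma\,d\sigma'$. We have

$$c_t(z,z')=\langle x,\pi_tz\rangle+\langle x',\pi_tz'\rangle-\langle x,\pi_tz'\rangle-\langle x',\pi_tz\rangle.$$

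Hence, if $\sigma$ and $\sigma'$ have total mass zero and $\int\pi_t\,d\sigma=\int\pi_t\,d\sigma'=0$, then

$$[\sigma,\sigma']=0. \tag{3.3}$$

By assumption, there are probability measures $\mu$ on $Q$, $\mu'$ on $Q'$, and $\alpha,\alpha'$ on $Q_0$ such that

$$\int\pi_t\,d\mu=\int\pi_t\,d\alpha,\qquad\int\pi_t\,d\mu'=\int\pi_t\,d\alpha'.$$

Each of them gives mass at least $1/(2m)$ to every point of its cluster.

Apply (3.3) with $\sigma=\sigma'=\mu-\alpha$. Together with (3.1), this gives

$$2[\mu,\alpha]=[\mu,\mu]+[\alpha,\alpha]\le4d.$$

In the same way, $[\mu',\alpha']\le2d$.

Now apply (3.3) with $\sigma=\mu-\alpha$ and $\sigma'=\mu'-\alpha'$. Since $c_t\ge0$, $\alpha'\le2m\alpha$ and $\alpha\le2m\alpha'$, we obtain

$$[\mu,\mu']\le[\mu,\alpha']+[\alpha,\mu']\le2m\big([\mu,\alpha]+[\alpha',\mu']\big)\le8md.$$

Therefore $c(z,z')\le c_t(z,z')\le4m^2[\mu,\mu']\le Md$. □

**Lemma 3.3** *Let $F\subset Z$ be a nonempty set whose points all have the same first component $x$. For $d>0$, put*

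$$\omega_F(d):=\sup\{V(Q):F\subset Q\subset Z,\ Q\text{ bounded},\ e(Q)\le d\}.$$

*Then $0<\omega_F(d)<\infty$, and there are arbitrarily small $d>0$ such that*

$$\omega_F(2Md)\le(2M)^{n+1}\omega_F(d). \tag{3.4}$$

*Proof* By (3.1) and the boundedness of the ranges, all admissible sets $Q$ lie in one bounded set. So $\omega_F(d)$ is finite.

For $0<\rho\le1$, let $Q_\rho:=\{z'\in Z:\|x'-x\|\le\rho\}$. This set contains $F$, and $e(Q_\rho)\le8(1+R)\rho$. Since $J_1$ is everywhere defined and $\frac12$-Lipschitz, $\pi_1(Q_\rho)$ contains a ball of radius $2\rho$. Hence there is $\kappa>0$ such that $\omega_F(d)\ge\kappa d^n$ for all small $d$.

If (3.4) failed for all $d\le d_0$, we would have

$$\omega_F\big((2M)^{-j}d_0\big)\le(2M)^{-(n+1)j}\omega_F(d_0)\quad\text{for all }j\ge1.$$

This contradicts the lower bound for large $j$. □

We can now prove the basic inequality.

**Theorem 3.1** *Assume that the ranges of $A_1$ and $A_2$ lie in $\mathrm B_R$. Let $\theta\ge0$, and let $G\subset\operatorname{Gr}D$ be a Borel set with $\operatorname{dom}G\subset \mathrm B_R$ such that*

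$$\mathcal H^{k(x)}(G_x)\le\theta\,\mathcal H^{k(x)}(Dx)\quad\text{for all }x. \tag{3.5}$$

*Then*

$$\int_{\mathbb R^n}\#\{x:v\in G_x\}\,dv\le C\theta R^n.$$

*Proof* We first assume that $G$ is compact and prove that

$$|\operatorname{ran}G|\le C\theta\,\nu(\operatorname{dom}G). \tag{3.6}$$

Fix $\eta>0$ and a bounded open set $O\supset\operatorname{dom}G$. Put $Z_G:=\{(x,p,q)\in Z:(x,p-q)\in G\}$, so that $\pi_{-1}(Z_G)=\operatorname{ran}G$.

*Step 1: a cluster at each point.* Let $z=(x,p,q)\in Z_G$ and $k:=k(x)$. Let $L$ be the linear subspace parallel to $\operatorname{aff}(Dx)$. Since $G_x$ is compact and $0<\mathcal H^k(Dx)<\infty$, there is $\delta_z>0$ such that

$$\mathcal H^k\big(G_x+(\mathrm B_{\delta_z}\cap L)\big)\le(\theta+\eta)\mathcal H^k(Dx). \tag{3.7}$$

By Lemma 2.2, there is a $k$-simplex $\Delta_z\subset Dx$ (a point if $k=0$) with

$$\mathcal H^k(Dx)\le C\mathcal H^k(\Delta_z). \tag{3.8}$$

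Let $F_z$ consist of $z$ and of $k+1$ points of $Z$ that have first component $x$ and are mapped by $\pi_{-1}$ to the vertices of $\Delta_z$.

By Lemma 3.3, we can choose $d_z\in(0,1]$ satisfying (3.4) for $F=F_z$, and so small that the ball $U_z:=\{x':\|x'-x\|^2\le Md_z\}$ satisfies

$$G_{x'}\subset G_x+\mathrm B_{\delta_z}\quad\text{for all }x'\in U_z, \tag{3.9}$$

$$\operatorname{co}S_t(U_z)\subset J_t^{-1}(O)\quad\text{for all }t\in\mathcal T. \tag{3.10}$$

Condition (3.9) holds for small $d_z$ because $G$ is compact. Condition (3.10) holds for small $d_z$ because $S_t$ is upper semicontinuous and $S_tx$ is a compact convex subset of the open set $J_t^{-1}(O)$.

By the definition of $\omega_{F_z}$, we can add $n+1$ points to $F_z$ to obtain a cluster $Q_z$ such that, for some $t(z)\in\mathcal T$,

$$e(Q_z)\le d_z,\qquad V_{t(z)}(Q_z)\ge\tfrac12\omega_{F_z}(d_z).$$

Put $K_z:=K_{t(z)}(Q_z)$. By (3.1), the first components of the points of $Q_z$ lie in $U_z$. So (3.2), (3.4) and (3.10) give

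$$K_z\subset J_{t(z)}^{-1}(O),\qquad 0<\omega_{F_z}(2Md_z)\le C|K_z|. \tag{3.11}$$

*Step 2: selection of disjoint cores.* Fix $t\in\mathcal T$ and let $Z_t:=\{z\in Z_G:t(z)=t\}$. For $i=0,1,\dots$ in turn, consider the points $z\in Z_t$ with $2^{-i-1}<d_z\le2^{-i}$. Among them, select a maximal family whose cores $K_z$ are disjoint from each other and from those selected earlier.

Let $Z_t'$ be the set of all selected points. It is countable, because the cores have positive volume. By (3.11),

$$\sum_{t\in\mathcal T}\sum_{z\in Z_t'}|K_z|\le\nu(O). \tag{3.12}$$

For $z\in Z_t'$, define

$$\mathcal N_z:=\{z'\in Z_t:K_{z'}\cap K_z\neq\emptyset,\ d_{z'}\le2d_z\},\qquad \widetilde Q_z:=\bigcup_{z'\in\mathcal N_z}Q_{z'},\qquad Y_z:=\overline{\operatorname{co}}\,\pi_{-1}(\widetilde Q_z).$$

By maximality, the sets $\mathcal N_z$ cover $Z_t$. Lemma 3.2, applied with $Q_0=Q_z$ and $d=2d_z$, gives $e(\widetilde Q_z)\le2Md_z$. Moreover, $\widetilde Q_z\supset F_z$. Hence Lemma 3.1 and (3.11) yield

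$$|Y_z|\le CV(\widetilde Q_z)\le C\omega_{F_z}(2Md_z)\le C|K_z|. \tag{3.13}$$

*Step 3: the part of $Y_z$ that is used.* Let $z\in Z'_t$, with $x,k,L$ as in Step 1. If $z'\in\mathcal N_z$, then $c(z,z')\le2Md_z$, so that $x'\in U_z$ by (3.1). Thus (3.9) gives

$$\pi_{-1}(\mathcal N_z)\subset W_z:=Y_z\cap(G_x+\mathrm B_{\delta_z}).$$

In particular, the sets $W_z$, for $z\in Z_t'$ and $t\in\mathcal T$, cover $\operatorname{ran}G$.

Let $P$ be the orthogonal projection onto $L^\perp$. Each slice of $G_x+\mathrm B_{\delta_z}$ parallel to $L$ lies in a translate of $G_x+(\mathrm B_{\delta_z}\cap L)$. By Fubini's theorem, (3.7) and (3.8),

$$|W_z|\le C(\theta+\eta)\,\mathcal H^k(\Delta_z)\,\mathcal H^{n-k}(PY_z).$$

On the other hand, $\Delta_z$ is parallel to $L$ and lies in the convex set $Y_z$. Another application of Fubini's theorem gives

$$\mathcal H^k(\Delta_z)\,\mathcal H^{n-k}(PY_z)\le|Y_z+\Delta_z|\le|2Y_z|=2^n|Y_z|.$$

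Combining these two estimates with (3.13) and (3.12), we obtain

$$|\operatorname{ran}G|\le C(\theta+\eta)\,\nu(O).$$

Letting $\eta\downarrow0$ and shrinking $O$ to the compact set $\operatorname{dom}G$ proves (3.6).

*Step 4: Borel sets and multiplicity.* Now let $G$ be Borel. Its compact subsets also satisfy (3.5). By (2.2) and (3.6), for every Borel set $E\subset\mathbb R^n$ the set $G(E):=\bigcup_{x\in E}G_x$ is measurable and

$$|G(E)|\le C\theta\,\nu(E\cap \mathrm B_R).$$

Let $\mathcal P_j$ be the partition of $\mathbb R^n$ into half-open dyadic cubes of side $2^{-j}$. The functions $\sum_{E\in\mathcal P_j}\mathbf 1_{G(E)}(v)$ increase with $j$ to $\#\{x:v\in G_x\}$. Their integrals are at most $C\theta\,\nu(\mathrm B_R)\le C\theta R^n$. The monotone convergence theorem completes the proof. □

For $\theta=0$ no boundedness assumption is needed.

**Theorem 3.2** *Let $A_1,A_2$ be arbitrary maximal monotone operators on $\mathbb R^n$. If $G\subset\operatorname{Gr}D$ is Borel and $\mathcal H^{k(x)}(G_x)=0$ for all $x\in\operatorname{dom}G$, then $|\operatorname{ran}G|=0$.*

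*Proof* For large integers $R$, put $D^R:=A_1^R-A_2^R$ and

$$G^R:=\{(x,v)\in G\cap\operatorname{Gr}D^R:\ \|x\|\le R,\ \dim D^Rx\ge k(x)\}.$$

This set is Borel by Lemma 2.1. It satisfies (3.5) for $D^R$ with $\theta=0$, so $|\operatorname{ran}G^R|=0$.

By (2.1), $D^Rx$ contains $(A_1x\cap \mathrm B_R)-(A_2x\cap \mathrm B_R)$. These sets increase to $Dx$, so they have dimension $k(x)$ for large $R$. Hence $G=\bigcup_RG^R$. □

**Theorem 3.3** *Let $A_1,A_2$ be arbitrary maximal monotone operators on $\mathbb R^n$. Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have a Borel graph and convex $\sigma$-compact values, with $Tx\subset A_1x-A_2x$ for all $x$. Then, for almost every $v$, every solution $x$ of $v\in Tx$ satisfies*

$$v\in\operatorname{ri}(Tx)\qquad\text{and}\qquad\operatorname{aff}(Tx)=\operatorname{aff}(A_1x-A_2x).$$

*In particular, (1.2) holds.*

*Proof* By Lemma 2.1, the set

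$$G:=\{(x,v)\in\operatorname{Gr}T:\ v\notin\operatorname{ri}(Tx)\ \text{ or }\ \dim Tx<k(x)\}$$

is Borel. If $\dim Tx<k(x)$, then $G_x=Tx$. If $\dim Tx=k(x)$, then $G_x=\operatorname{rbd}(Tx)$, which is empty when $k(x)=0$. In both cases $\mathcal H^{k(x)}(G_x)=0$, and Theorem 3.2 applies. □

Theorem 3.1 also controls the number of solutions and their distance to degeneracy.

**Corollary 3.1** (i) *If $T_1,T_2$ are monotone operators on $\mathbb R^n$ with bounded graphs, then $v\in T_1x-T_2x$ has finitely many solutions for almost every $v$.*

(ii) *In Theorem 3.3, assume that the ranges of $A_1,A_2$ lie in $\mathrm B_R$ and that $T$ has compact values. Then for every $\delta>0$,*

$$\big|\{v:\ v\in Tx\text{ and }v+\delta(Tx-Tx)\not\subset Tx\text{ for some }x\in \mathrm B_R\}\big|\le C\delta R^n.$$

*Proof* (i) Let $A_1,A_2$ be truncations, at a large level $R$, of maximal monotone extensions of $T_1,T_2$. Apply Theorem 3.1 with $\theta=1$ to the part of $\operatorname{Gr}D$ over $\mathrm B_R$.

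(ii) We may assume $(n+1)\delta<1$, because the range of $D$ lies in $\mathrm B_{2R}$. The set $G$ of pairs $(x,v)$ in question is Borel by the Arsenin–Kunugui theorem.

Let $a$ be the centroid of a nonempty value $Tx$. The classical inclusion $a-Tx\subset n(Tx-a)$ gives $Tx-Tx\subset(n+1)(Tx-a)$. So $G_x$ does not meet $a+(1-(n+1)\delta)(Tx-a)$. Thus (3.5) holds with $\theta=n(n+1)\delta$. □

The linear order in (ii) is already attained for $T=A_1=\partial\|\cdot\|$ and $A_2=0$.

## 4 D.C. Analysis

Let $f=g-h$, where $g,h:\mathbb R^n\to\mathbb R$ are convex. Its Fréchet subdifferential is

$$\partial_Ff(x)=\{v:f'(x;u)\ge\langle v,u\rangle\text{ for all }u\}.$$

Together with the Clarke subdifferential $\partial_Cf$ [5], it satisfies

$$\partial_Ff(x)\subset\partial_Cf(x)\subset\partial g(x)-\partial h(x). \tag{4.1}$$

All three sets are compact and convex. The last two mappings have closed graphs. The first has a Borel graph, because $f'(\cdot\,;u)$ is Borel and it suffices to test $u\in\mathbb Q^n$.

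**Theorem 4.1** *Let $f=g-h$ with $g,h:\mathbb R^n\to\mathbb R$ convex, and let $T$ be any of the three mappings in (4.1). For almost every $v$, the inclusion $v\in Tx$ has finitely many solutions in each bounded set, and each solution satisfies*

$$v\in\operatorname{ri}(Tx)\qquad\text{and}\qquad\operatorname{aff}(Tx)=\operatorname{aff}(\partial g(x)-\partial h(x)).$$

*Proof* Apply Theorem 3.3 with $A_1=\partial g$ and $A_2=\partial h$. For the finiteness, apply Corollary 3.1(i) to their restrictions to the balls $\mathrm B_j$, $j\in\mathbb N$. □

The d.c. assumption cannot be replaced by Clarke regularity.

**Example 4.1** Let $(\gamma_1,\gamma_2):\mathbb R\to\mathbb R^2$ be a continuous surjection, and put

$$f(x_1,x_2):=|x_2|+\int_0^{x_1}\gamma_1(s)\,ds+\int_{x_1}^{x_1+x_2}\gamma_2(s)\,ds.$$

This is the sum of a convex function and a $C^1$ function, and

$$\partial_Cf(x_1,0)=(\gamma_1(x_1),\gamma_2(x_1))+\{0\}\times[-1,1].$$

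The endpoints of these segments cover $\mathbb R^2$.

We now consider the program $P(v,b)$ of the introduction.

**Definition 4.1** A pair $(x,\lambda)\in\mathbb R^n\times\mathbb R^l_+$ is a *KKT pair* of $P(v,b)$ if

$$v\in\partial_Cf_0(x)+\sum_{i=1}^l\lambda_i\partial_Cf_i(x),\qquad f_i(x)\le b_i,\qquad\lambda_i(f_i(x)-b_i)=0\quad(i=1,\dots,l).$$

**Theorem 4.2** *Let $f_0,\dots,f_l$ be differences of finite convex functions on $\mathbb R^n$. For almost every $(v,b)\in\mathbb R^{n+l}$, the program $P(v,b)$ has finitely many KKT pairs in each bounded set. Moreover, every KKT pair satisfies*

$$v\in\operatorname{ri}(\partial_Cf_0(x))+\sum_{i=1}^l\lambda_i\operatorname{ri}(\partial_Cf_i(x)),\qquad\text{and}\qquad\lambda_i>0\ \text{ whenever }f_i(x)=b_i. \tag{4.2}$$

*Proof* On $\mathbb R^n\times\mathbb R^l_+$ define

$$T(x,\lambda):=\Big(\partial_Cf_0(x)+\sum_{i=1}^l\lambda_i\partial_Cf_i(x)\Big)\times\prod_{i=1}^l\big(f_i(x)-\mathrm N_{\mathbb R_+}(\lambda_i)\big).$$

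This mapping has a closed graph and convex values. The KKT pairs are exactly the solutions of $(v,b)\in T(x,\lambda)$. By the calculus of relative interiors [18, Sect. 6], a KKT pair with $(v,b)\in\operatorname{ri}(T(x,\lambda))$ satisfies (4.2).

Write $f_i=g_i-h_i$ with $g_i,h_i$ convex. Fix $j\in\mathbb N$, and let $\kappa$ be a common Lipschitz constant of these functions on $\mathrm B_j$. On $X_j:=\mathrm B_j\times[0,j]^l$ put

$$\Phi_g(x,\lambda):=\Big(\partial g_0(x)+\sum_{i=1}^l\lambda_i\partial g_i(x)\Big)\times\{(g_1(x),\dots,g_l(x))\},$$

and define $\Phi_h$ in the same way. For $s\in\partial g_i(x)$ and $s'\in\partial g_i(x')$, the subgradient inequality gives

$$\begin{aligned}\langle x-x',\lambda_is-\lambda_i's'\rangle+(\lambda_i-\lambda_i')(g_i(x)-g_i(x'))&\ge2(\lambda_i-\lambda_i')(g_i(x)-g_i(x'))\\&\ge-\kappa\big(\|x-x'\|^2+|\lambda_i-\lambda_i'|^2\big).\end{aligned}$$

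Hence the operators

$$T_1:=\Phi_g+l\kappa I,\qquad T_2:=\Phi_h+l\kappa I+\mathrm N_{\mathbb R^n\times\mathbb R^l_+}$$

are monotone on $X_j$, and $T\subset T_1-T_2$ there. Apply Theorem 3.3 to the restriction of $T$ to $X_j$, with maximal monotone extensions of $T_1$ and $T_2$. For almost every $(v,b)$, it gives (4.2) at all KKT pairs in $X_j$.

If $\|(v,b)\|\le j$, the elements of $T_1$ and $T_2$ that occur in $(v,b)\in T_1(x,\lambda)-T_2(x,\lambda)$ are uniformly bounded, because $T_1$ has a bounded graph. So Corollary 3.1(i) gives finitely many KKT pairs in $X_j$ for almost every such $(v,b)$. It remains to take the union of the exceptional sets over $j$. □

## 5 Infinite-Dimensional Spaces

In this section $H$ is a separable Hilbert space. We use the following part of [10, Theorem 3.2]. Suppose that $A$ is maximal monotone, $u\neq0$, and $v\in Ax$ maximizes $\langle\cdot,u\rangle$ over $Ax$. Then there are sequences

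$$t_i\downarrow0,\quad u_i\to u,\quad v_i\to v\quad\text{(in norm)}\qquad\text{with}\qquad v_i\in A(x+t_iu_i). \tag{5.1}$$

We combine this with generic continuity, an approach that goes back to [12] for faces of convex sets.

**Theorem 5.1** *Let $A$ be a maximal monotone operator on a separable Hilbert space $H$. Then $\{(x,v):v\in\operatorname{rbd}(Ax)\}$ is meager in $\operatorname{Gr}A$. Equivalently, $\bigcup_x\operatorname{rbd}(x+Ax)$ is meager in $H$.*

*Proof* Let $(a_j)$ be dense in $H$. The functions $(x,v)\mapsto\operatorname{dist}(a_j,Ax)$ are finite on $\operatorname{Gr}A$. They are lower semicontinuous, by weak compactness and the closedness of the graph. Hence they are all continuous at every point outside a meager subset of $\operatorname{Gr}A$.

Let $(x,v)$ be such a point. Suppose that $v$ maximizes $\langle\cdot,u\rangle$ over $Ax$, with $u\ne0$. Take sequences as in (5.1) and put $x_i:=x+t_iu_i$. Since $(x_i,v_i)\to(x,v)$ in the graph, we have $\operatorname{dist}(a,Ax_i)\to\operatorname{dist}(a,Ax)$ for each $a=a_j$, and so for all $a\in H$.

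Thus every $q\in Ax$ is a limit of points $q_i\in Ax_i$. Monotonicity gives $\langle q_i-v,u_i\rangle\ge0$, and therefore $\langle q-v,u\rangle\ge0$. So $\langle\cdot,u\rangle$ is constant on $Ax$, which proves that $v\notin\operatorname{rbd}(Ax)$.

The second formulation follows from Minty's homeomorphism. □

This meager set can be large in measure. For a related contrast between category and measure, concerning Fréchet differentiability of convex functions, see [15].

**Theorem 5.2** *Let $H$ be an infinite-dimensional separable Hilbert space. There are a proper lower semicontinuous convex function $f$ on $H$ and a Borel set*

$$W\subset\bigcup_{x\in H}\operatorname{rbd}(x+\partial f(x))$$

*such that $W$ has full measure for every nondegenerate Gaussian measure on $H$.*

*Proof* Identify $H$ with $\mathbb R\times\ell^2(\mathbb N^2)$, where $\mathbb N=\{1,2,\dots\}$, and denote the coordinates by $s$ and $\xi_{ij}$. Put

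$$\lambda_{ij}:=2^{i+j}(\xi_{ij}-s),\qquad\varepsilon_{ij}:=2^{-i-j-2},\qquad a_{ij}:=\tfrac12-\varepsilon_{ij}.$$

Let $W$ be the Borel set of all $w\in H$ such that

(a) $\operatorname{dist}(\lambda_{ij}(w),\frac12\mathbb Z)>\varepsilon_{ij}$ for all but finitely many pairs $(i,j)$;

(b) $\sup_j\operatorname{dist}(\lambda_{ij}(w),\mathbb Z)=\frac12$ for every $i$.

*Step 1: $W$ has full measure.* Consider a line $\tau\mapsto w+\tau u$ with $s(u)\neq0$. Then $|\lambda_{ij}(u)|\to\infty$ as $i+j\to\infty$.

When $|\lambda_{ij}(u)|\ge1$, the inequality in (a) fails on a subset of measure $O(\varepsilon_{ij})$ of each unit interval of parameters. By the Borel–Cantelli lemma, (a) holds for almost every $\tau$.

Next, fix $i$ and $a\in(0,\frac12)$. Consider the set of $\tau$ such that $\operatorname{dist}(\lambda_{ij}(w+\tau u),\mathbb Z)\le a$ for all $j$. Letting $j\to\infty$, we see that it occupies at most a fraction $2a$ of every interval. By the density theorem it is null. So (b) also holds for almost every $\tau$.

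The Cameron–Martin space of a nondegenerate Gaussian measure is dense, so it contains a vector $u$ with $s(u)\ne0$. The conditional measures on the lines parallel to $u$ are nondegenerate one-dimensional Gaussian measures. Hence $H\setminus W$ is null.

*Step 2: construction of $f$.* Choose a $1$-periodic $C^2$ function $\sigma_{ij}$ with $\sigma_{ij}(r)=r$ for $|r|\le a_{ij}$, and put $\kappa_{ij}:=\max|\sigma_{ij}''|>0$. Periodicity gives $|\sigma_{ij}'|\le\kappa_{ij}$.

Define a $C^{1,1}$ function $\phi_{ij}$ by $\phi_{ij}(0)=\phi_{ij}'(0)=0$ and, almost everywhere,

$$\phi_{ij}''=0\ \text{ on }\mathbb Z+[-a_{ij},a_{ij}],\qquad\phi_{ij}''=\kappa_{ij}\ \text{ elsewhere}.$$

Then $\phi_{ij}+\alpha\sigma_{ij}$ is convex whenever $|\alpha|\le1$.

Choose $b_{ij}>0$ with $\sum_jb_{ij}\kappa_{ij}\|\lambda_{ij}\|^2<\infty$, and put $r_i:=b_{i1}\varepsilon_{i1}$. On $\ell^2$ consider the convex function

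$$N_i(y):=\max_{\|\alpha\|\le1}\Big\{\langle\alpha,y\rangle-\frac{r_i}2\|\alpha\|^2\Big\},\qquad\text{for which}\qquad\nabla N_i(y)=\frac{y}{\max\{r_i,\|y\|\}}.$$

Define

$$\Psi_i(w):=\big(b_{ij}\sigma_{ij}(\lambda_{ij}(w))\big)_j\in\ell^2,\qquad\psi_i(w):=\sum_jb_{ij}\phi_{ij}(\lambda_{ij}(w)),\qquad g_i:=2\psi_i+N_i\circ\Psi_i.$$

The function $\psi_i$ is convex. So is $\psi_i+N_i\circ\Psi_i$, as a supremum over $\alpha$ of convex functions. Hence $g_i$ is convex.

The derivatives of $\Psi_i$ and $N_i$ are bounded and Lipschitz, and $\nabla\psi_i$ is Lipschitz. So $\nabla g_i$ is Lipschitz. Also $g_i(0)=0$ and $\nabla g_i(0)=0$. We can therefore choose $\gamma_i>0$ so that $g:=\sum_i\gamma_ig_i$ is a finite convex function with $1$-Lipschitz gradient.

By Moreau's theorem (see [1, Theorem 18.15]), $f:=g^*-\frac12\|\cdot\|^2$ is proper, lower semicontinuous and convex. Moreover,

$$x+\partial f(x)=\partial g^*(x)=\{w:\nabla g(w)=x\}.$$

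*Step 3: the points of $W$ are degenerate.* We use the fact that a differentiable convex function is affine on a segment if and only if its gradients at the two endpoints coincide.

Fix $w\in W$ and put $S:=\{w':\nabla g(w')=\nabla g(w)\}$. By (a) and (b), there is an index $i$ such that, for all $j$,

$$\lambda_{ij}(w)=k_j+y_j,\qquad k_j\in\mathbb Z,\qquad\varepsilon_{ij}<|y_j|<a_{ij},\qquad\text{and}\qquad\sup_j|y_j|=\tfrac12.$$

In particular, $\Psi_i(w)=(b_{ij}y_j)_j$ has norm greater than $r_i$.

Let $w'\in S$. Then $g$ is affine on $[w,w']$, and so is each of its convex summands. Applied to the terms of $\psi_i$, this gives $\lambda_{ij}(w')=k_j+y_j'$ with $|y_j'|\le a_{ij}$ for all $j$. Thus $\Psi_i$ is affine on $[w,w']$.

Since $N_i\circ\Psi_i=g_i-2\psi_i$ is also affine there, we get $\nabla N_i(\Psi_i(w'))=\nabla N_i(\Psi_i(w))$. Hence there is $\beta>0$ such that $y'_j=\beta y_j$ for all $j$. As $|y_j'|\le\frac12=\sup_j|y_j|$, we must have $\beta\le1$. The continuous linear functional $\ell:=y_1\lambda_{i1}$ therefore satisfies

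$$\ell(w')-\ell(w)=(\beta-1)y_1^2\le0\quad\text{for all }w'\in S.$$

It remains to check that $\ell$ is not constant on $S$. Let $u\in H$ have coordinates $\xi_{ij}(u)=2^{-i-j}y_j$ for $j\in\mathbb N$, all its other coordinates being zero. Then

$$\lambda_{ij}(w-\tau u)=k_j+(1-\tau)y_j,$$

while $\lambda_{i'j}$ is unchanged for $i'\neq i$. Since $\|\Psi_i(w)\|>r_i$, the function $g$ is affine on $[w,w-\tau u]$ for small $\tau>0$. So $w-\tau u\in S$, and $\ell(w-\tau u)=\ell(w)-\tau y_1^2<\ell(w)$.

This proves that $w\in\operatorname{rbd}(S)$, where $S=x+\partial f(x)$ and $x=\nabla g(w)$. □

Since $x+\partial f(x)=\partial g^*(x)$, the convex function $\varphi=g^*$ violates the Gaussian analogue of (1.1). The finite-dimensional assumption of Sect. 3 therefore cannot be removed, even when $A_2=0$.
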